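\documentclass[letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\toto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The values of $\lambda$ for which the range of $T+\lambda J$ has convex closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Let $T$ be a maximally monotone multifunction on a Banach space with duality map $J$. The set of $\lambda>0$ for which the range of $T+\lambda J$ has convex closure is closed in $(0,\infty)$. We show that there is no other restriction in general: every closed subset of $(0,\infty)$ occurs on $L_1[0,1]$, and on every nonreflexive Banach space after an arbitrarily small change of the norm. On $\ell_1$ with its usual norm, the sets that occur when the domain of $T$ lies in the positive cone are exactly the intervals closed in $(0,\infty)$. The examples come from a logarithmic version of Gossez's operator, and their ranges are computed exactly.
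\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05; Secondary 46B10, 46B20, 47N10.}

\noindent{\bfseries Keywords:} Maximal monotonicity, duality map, Gossez operator, convexity of the range.

\section{Introduction}
Let $E$ be a nonzero real Banach space, and let $J:=\partial(\half\|\cdot\|^2)$ be its duality map. For a monotone multifunction $T\colon E\toto E^*$, put
\begin{equation}\label{LAMBDA}
\Lambda(T):=\big\{\lambda>0\colon\ \overline{R(T+\lambda J)}\hbox{ is convex}\big\}.
\end{equation}
\big(We write $R(\cdot)$ and $D(\cdot)$ for the range and the domain, and closures are taken in the norm topology.\big) Gossez \cite{GOSSEZRANGE,GOSSEZCONV} found a skew linear operator $G\colon\ell_1\to\ell_\infty$ such that $\Lambda(G)$ omits arbitrarily small numbers. Simons \cite[Theorem 3.5 and Problem 3.6]{SIMONS} proved that $\Lambda(G)\subset[4,\infty)$, and asked whether $4\in\Lambda(G)$. Bauschke, Moursi and Wang \cite{BMW} then proved that $\Lambda(G)=\emptyset$, and obtained the same result for the operator of Fitzpatrick and Phelps \cite{FP} on $L_1[0,1]$.

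At the other extreme, $\Lambda(T)=(0,\infty)$ if $T$ is maximally monotone and $E$ is reflexive (see \cite{ROCK} and \cite[\S29]{HBM}), if $T$ is the subdifferential of a proper convex lower semicontinuous function \cite[Corollaire 8.2]{GOSSEZ}, or if $T=-G$ \cite[Remark 4.3]{BMW}. In every earlier case known to us in which $\Lambda(T)$ has been determined for a maximally monotone $T$, the value of $\lambda$ has turned out to be irrelevant. This suggests that the passage from $0<\lambda<4$ to all $\lambda>0$ might be an instance of a general principle.

We show in this note that there is no such principle, and we find all the sets $\Lambda(T)$. Our main result, Theorem~\ref{MAINthm}, applies to $L_1[0,1]$, $C[0,1]$ and $\ell_\infty$ with their usual norms, and to any nonreflexive space after a suitable, arbitrarily small, change of the norm. It says that, on these spaces, {\em a set is of the form $\Lambda(T)$ with $T$ maximally monotone if, and only if, it is closed in $(0,\infty)$.} For instance, the range can be convex exactly when $\lambda$ is an integer, or exactly when $\lambda$ lies in a Cantor set. In these examples $D(T)$ is convex, and every $T+\lambda J$ is maximally monotone with closed range.

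For $\ell_1$ with its usual norm, we settle the case in which $D(T)$ lies in the positive cone. By Theorem~\ref{ELLthm}, the sets $\Lambda(T)$ are then exactly the intervals closed in $(0,\infty)$. In particular, there is a maximally monotone $T$ on $\ell_1$ such that {\em $\overline{R(T+\lambda J)}$ fails to be convex exactly when $0<\lambda<4$.} We do not know whether other sets occur on $\ell_1$ for other domains. See Problem~\ref{ELLprob}.

Section~\ref{GENsec} contains the facts that hold in every Banach space. In Section~\ref{CONEsec}, we add a subdifferential to $G$ and obtain a first example, with $\Lambda(T)=(0,1]$. Remark~\ref{LARGErem} explains why we leave the linear setting in order to deal with large $\lambda$. The replacement for $G$ is a logarithmic operator with bounded domain, which we study in Section~\ref{LOGsec}. Its critical property is eqn.~\eqref{B1}. In Section~\ref{CHARTsec}, we use this operator to reduce the convexity of $R(T+\lambda J)$ to that of a function of finitely many variables. One variable is enough for intervals. Section~\ref{FINsec} gives a construction in three variables, and Section~\ref{MAINsec} completes the proof of the main result.

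Triangular operators related to $G$ were transferred to many nonreflexive spaces in \cite{BBWY}. In \eqref{MONO}, we combine a Lipschitz function of auxiliary variables with a square coming from a triangular operator. A coupling of this kind, with linear triangular blocks, underlies Yang's counterexample to the sum conjecture \cite{YANG} and its simplification by Bo\c t \cite{BOT}. We do not use the results of those papers.

\section{On monotone multifunctions on general Banach spaces}\label{GENsec}
If $K\subset E$ is nonempty and convex and $x\in K$, then
\[
N_K(x):=\{x^*\in E^*\colon\ \bra{k-x}{x^*}\le0\hbox{ for all }k\in K\}.
\]
If $x\notin K$ then $N_K(x):=\emptyset$. We do not assume that $K$ is closed. A pair $(x,x^*)$ is {\em monotonically related} to $T$ if $\bra{x-k}{x^*-k^*}\ge0$ whenever $k^*\in Tk$.

\begin{theorem}\label{CLOSEDthm}
Let $T\colon E\toto E^*$ be monotone and $x_0^*\in Tx_0$. If $\lambda>0$ and $y^*\in(T+\lambda J)x$ then
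\begin{equation}\label{BOUND}
\|x\|\le2\|x_0\|+\|y^*-x_0^*\|/\lambda.
\end{equation}
Furthermore, $\Lambda(T)$ is closed in $(0,\infty)$.
\end{theorem}
\begin{proof}
Choose $j^*\in Jx$ with $y^*-\lambda j^*\in Tx$. Since $\|j^*\|=\|x\|$ and $\bra{x}{j^*}=\|x\|^2$,
\begin{align*}
0&\le\bra{x-x_0}{y^*-\lambda j^*-x_0^*}\\
&\le(\|x\|+\|x_0\|)\|y^*-x_0^*\|-\lambda\|x\|(\|x\|-\|x_0\|)\\
&\le(\|x\|+\|x_0\|)\big[\|y^*-x_0^*\|-\lambda(\|x\|-2\|x_0\|)\big].
\end{align*}
This gives \eqref{BOUND}. Write $C_\lambda:=\overline{R(T+\lambda J)}$. For $\mu>0$, we have $y^*+(\mu-\lambda)j^*\in C_\mu$. So, by continuity,
\begin{equation}\label{LIP}
\hbox{for all }y^*\in C_\lambda,\quad\dist(y^*,C_\mu)\le|\mu-\lambda|\big(2\|x_0\|+\|y^*-x_0^*\|/\lambda\big).
\end{equation}
Let $\lambda_n\in\Lambda(T)$, $\lambda_n\to\lambda>0$ and $y^*,z^*\in C_\lambda$. From \eqref{LIP}, there are $y_n^*,z_n^*\in C_{\lambda_n}$ with $y_n^*\to y^*$ and $z_n^*\to z^*$. The points $\half(y_n^*+z_n^*)\in C_{\lambda_n}$ form a bounded sequence, so \eqref{LIP} shows that their distances from $C_\lambda$ tend to $0$. Thus $\half(y^*+z^*)\in C_\lambda$, and the closed set $C_\lambda$ is convex.
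\end{proof}

The next two lemmas are standard. The proof of Lemma~\ref{MINTYlem}(b) is Minty's device.

\begin{lemma}\label{SUMlem}
Let $K\subset E$ be nonempty and convex, and let $\varphi\colon E\to\RR$ be convex, continuous and equal to $\half\|\cdot\|^2$ on $K$. Then $J+N_K=\partial\varphi+N_K$.
\end{lemma}
\begin{proof}
By the Moreau--Rockafellar sum formula, both sides are the subdifferential of the function that is $\half\|\cdot\|^2$ on $K$ and $\infty$ elsewhere.
\end{proof}

\begin{lemma}\label{MINTYlem}
Let $K\subset E$ be convex and $x_0\in K$. Let $A\colon K\to E^*$ be monotone and suppose that, for all $k,k'\in K$, the map $\theta\mapsto\bra{k'-k}{A(k+\theta(k'-k))}$ is continuous on $[0,1]$. Let $(x,x^*)$ be monotonically related to $A+N_K$.
\par\noindent{\rm(a)}\enspace $x-x_0$ lies in every closed convex cone that contains $K-x_0$.
\par\noindent{\rm(b)}\enspace If $x\in K$ then $x^*\in(A+N_K)x$.
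\par\noindent In particular, if $K$ is a closed convex cone then $A+N_K$ is maximally monotone.
\end{lemma}
\begin{proof}
If $n^*\in N_K(x_0)$ then $\bra{x-x_0}{x^*-Ax_0-rn^*}\ge0$ for all $r>0$, and so $\bra{x-x_0}{n^*}\le0$. Now (a) follows from the separation theorem. If $x,k\in K$ and $0<\theta\le1$ then $\bra{k-x}{x^*-A(x+\theta(k-x))}\le0$. Letting $\theta\to0$, we obtain $x^*-Ax\in N_K(x)$, which gives (b). For the last assertion, take $x_0=0$.
\end{proof}

\section{Gossez's operator and the positive cone of $\ell_1$}\label{CONEsec}
\begin{definition}
Let $e_n$ and $e_n^*$ ($n\ge1$) be the unit vectors of $\ell_1$ and $\ell_\infty$, and let $e^*:=(1,1,\dots)$. For $a\in\ell_1$, put
\[
\textstyle t(a):=\sum_{n\ge1}a_n,\qquad s_m(a):=\sum_{n\ge m}a_n,\qquad s(a):=(s_m(a))_{m\ge1}.
\]
Gossez's operator is given by $(Ga)_m=\sum_{n>m}a_n-\sum_{n<m}a_n$, so that
\begin{equation}\label{GS}
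Ga+a=2s(a)-t(a)e^*.
\end{equation}
Let $\ell_1^+$ be the cone of nonnegative elements of $\ell_1$, and write $N_+$ for $N_{\ell_1^+}$. If $a\in\ell_1^+$ then $N_+(a)$ consists of those $w\in\ell_\infty$ such that $w\le0$, and $w_m=0$ whenever $a_m>0$. Lemma~\ref{SUMlem}, with $\varphi=\half t^2$, gives
\begin{equation}\label{JPLUS}
\hbox{for all }a\in\ell_1^+,\quad Ja+N_+(a)=t(a)e^*+N_+(a).
\end{equation}
Finally, if $w\in\ell_\infty$ and $\limsup_nw_n\le0$, put $\widetilde w_m:=\sup_{n\ge m}w_n^+$. The sequence $\widetilde w$ is nonincreasing and tends to $0$. Since $\widetilde w_m=\max(w_m,\widetilde w_{m+1})$,
\begin{equation}\label{ENV}
w\le\widetilde w,\quad\hbox{and}\quad w_m=\widetilde w_m\hbox{ whenever }\widetilde w_m>\widetilde w_{m+1}.
\end{equation}
\end{definition}

\begin{theorem}\label{Hthm}
Define $H\colon\ell_1\toto\ell_\infty$ by $Ha:=Ga+a+N_+(a)$. Then $H$ is maximally monotone and, for all $\lambda>0$,
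\begin{equation}\label{HRANGE}
\textstyle R(H+\lambda J)=\big\{y\in\ell_\infty\colon\ (\lambda+1)\limsup_ny_n\le(\lambda-1)\sup_ny_n^+\big\}.
\end{equation}
Consequently, $\Lambda(H)=(0,1]$.
\end{theorem}
\begin{proof}
The maximality follows from Lemma~\ref{MINTYlem}. From \eqref{GS} and \eqref{JPLUS},
\[
(H+\lambda J)a=2s(a)+(\lambda-1)t(a)e^*+N_+(a).
\]
If $y$ lies in this set then $\limsup_ny_n\le(\lambda-1)t(a)$ and $\sup_ny_n^+=(\lambda+1)t(a)$. (When $a\ne0$, the supremum is attained at the first $n$ with $a_n>0$.) This gives ``$\subset$'' in \eqref{HRANGE}.

Conversely, let $y$ satisfy the inequality in \eqref{HRANGE}. Put $\tau:=\sup_ny_n^+/(\lambda+1)$ and $w:=y-(\lambda-1)\tau e^*$. Then $\limsup_nw_n\le0$ and $\widetilde w_1=2\tau$. Let $a_m:=\half(\widetilde w_m-\widetilde w_{m+1})$. Then $a\in\ell_1^+$, $2s(a)=\widetilde w$, $t(a)=\tau$ and, from \eqref{ENV}, $w-\widetilde w\in N_+(a)$. Thus $y\in(H+\lambda J)a$.

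The set in \eqref{HRANGE} is closed. It is convex if $\lambda\le1$, because $\limsup_ny_n$ and $\sup_ny_n^+$ are convex functions of $y$. If $\lambda>1$, it contains $(\lambda-1)e^*+2e_1^*$ and $(\lambda-1)e^*+2e_2^*$, but not their midpoint.
\end{proof}

\begin{remark}\label{LARGErem}
$H$ is the sum of $G$ and a subdifferential, and the threshold in Theorem~\ref{Hthm} is $1=\|G\|$. This is extremal in the following sense. Let $T=A+\partial f$, where $A\colon E\to E^*$ is bounded, linear and monotone, and $f$ is proper, convex and lower semicontinuous. If $\lambda>\|A\|$ then $\overline{R(T+\lambda J)}$ cannot be a {\em proper} convex subset of $E^*$. Indeed, $R(\partial f+\lambda J)$ is dense in $E^*$ by \cite[Corollaire 8.2]{GOSSEZ}. So \eqref{BOUND}, applied to $\partial f$, provides a constant $C$ such that
\[
\hbox{for all }y^*\in E^*,\quad\dist\big(y^*,R(T+\lambda J)\big)\le(\|A\|/\lambda)\|y^*\|+C.
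\]
This is impossible if $R(T+\lambda J)$ lies in a closed half-space.
\end{remark}

By \eqref{JPLUS}, $J$ acts on the positive cone like a linear map of rank one. This has the following consequence.

\begin{lemma}\label{INTlem}
Let $T\colon\ell_1\toto\ell_\infty$ be maximally monotone and $D(T)\subset\ell_1^+$. Then $\Lambda(T)$ is an interval (possibly empty).
\end{lemma}
\begin{proof}
By maximality, $T=T+N_+$. So \eqref{JPLUS} gives $(T+\mu J)a=Ta+\mu t(a)e^*$ for all $\mu>0$. Let $\Sigma$ be the closure of $\{(w,t(a))\colon w\in Ta\}$ in $\ell_\infty\times\RR$. Since $t(a)=\|a\|$ on $D(T)$, \eqref{BOUND} and a passage to subsequences show that
\begin{equation}\label{INT1}
C_\mu:=\overline{R(T+\mu J)}=\{w+\mu\tau e^*\colon\ (w,\tau)\in\Sigma\}.
\end{equation}
If $(w,\tau)$ and $(w+re^*,\tau')$ lie in $\Sigma$ then the elements of $D(T)$ used to approximate them are bounded. Passing to the limit in the monotonicity inequality gives
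\begin{equation}\label{INT2}
r(\tau'-\tau)\ge0.
\end{equation}

Let $\lambda_0,\lambda_1\in\Lambda(T)$ and $\lambda_0<\lambda<\lambda_1$, and let $(w,\tau)$ be the midpoint of two elements of $\Sigma$. It suffices to prove that $w+\lambda\tau e^*\in C_\lambda$. Put
\[
\Gamma:=\{(r,d)\in\RR^2\colon\ (w+re^*,\tau+d)\in\Sigma\}\quad\hbox{and}\quad p_\mu(r,d):=r+\mu d.
\]
From \eqref{INT1},
\[
p_\mu(\Gamma)=\{\rho\in\RR\colon\ w+(\mu\tau+\rho)e^*\in C_\mu\}.
\]
Thus $p_{\lambda_0}(\Gamma)$ and $p_{\lambda_1}(\Gamma)$ are intervals containing $0$. From \eqref{INT2}, $\Gamma$ is a monotone subset of $\RR^2$, and so $|p_\mu(r,d)-p_\mu(r',d')|=|r-r'|+\mu|d-d'|$ on $\Gamma$. Consequently, $\Gamma$ is homeomorphic to $p_{\lambda_0}(\Gamma)$, and is connected.

For $i=0,1$, choose $d_i$ with $(-\lambda_id_i,d_i)\in\Gamma$. By monotonicity, $(\lambda_0d_0-\lambda_1d_1)(d_1-d_0)\ge0$, which forces $d_0d_1\ge0$. The values of $p_\lambda$ at these two points are $(\lambda-\lambda_0)d_0$ and $(\lambda-\lambda_1)d_1$, whose product is nonpositive. Hence $0\in p_\lambda(\Gamma)$, as required.
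\end{proof}

\section{A logarithmic version of Gossez's operator}\label{LOGsec}
We now replace the tail sums in \eqref{GS} by an operator that produces arbitrarily large sequences from a bounded domain.

\begin{definition}
Let $S:=\{a\in\ell_1^+\colon t(a)<1\}$, and define $B\colon S\to\ell_\infty$ by
\begin{equation}\label{BDEF}
(Ba)_m:=\log\Big(1+\frac{s_m(a)}{1-t(a)}\Big).
\end{equation}
Then $B$ is norm continuous, and $Ba$ is a nonincreasing sequence that tends to $0$. We note that $N_S(a)=N_+(a)$ for all $a\in S$.

For $0<u'\le u$, put
\[
\Psi(u,u')=\Psi(u',u):=\int_{u'}^u\log(u/r)\,dr.
\]
Then $\Psi$ is continuous and nonnegative on $(0,\infty)^2$, and vanishes on the diagonal.
\end{definition}

\begin{lemma}\label{PSIlem}
Let $0<v\le u$, $0<v'\le u'$ and $\kappa:=\log(u/u')$. Then
\begin{equation}\label{PSI1}
\Psi(v,v')-(v-v')\kappa\ge\Psi(u,u')-(u-u')\kappa.
\end{equation}
\end{lemma}
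\begin{proof}
By symmetry, we may suppose that $\kappa\ge0$. For $z>0$, put
\[
I(z):=\int_{z\exp(-\kappa)}^z\big(\log(z/r)-\kappa\big)\,dr.
\]
Then $I(z)=zI(1)\le0$, and the right side of \eqref{PSI1} is $I(u)$. If $v\le v'$, the left side is nonnegative. If $v>v'$, the left side is $\int_{v'}^v(\log(v/r)-\kappa)\,dr$. The integrand is positive for $r<v\exp(-\kappa)$ and negative for $r>v\exp(-\kappa)$, so this integral is at least $I(v)$, and $I(v)\ge I(u)$.
\end{proof}

\begin{theorem}\label{Bthm}
For all $a,a'\in S$,
\begin{equation}\label{B1}
\bra{a-a'}{Ba-Ba'}\ge\half\big(t(a)-t(a')\big)^2.
\end{equation}
Furthermore,
\begin{equation}\label{B2}
\textstyle R(B+N_S)=\{w\in\ell_\infty\colon\ \limsup_nw_n\le0\}
\end{equation}
and, for all $a\in\ell_1^+\setminus\{0\}$,
\begin{equation}\label{B3}
\bra{a}{B(\theta a)}\to\infty\quad\hbox{as}\quad\theta\uparrow1/t(a).
\end{equation}
\end{theorem}
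\begin{proof}
Put $u_m:=1-\sum_{n<m}a_n$ and $u_\infty:=1-t(a)$, so that $(Ba)_m=\log(u_m/u_\infty)$. Define $u_m'$ from $a'$ in the same way. For $1\le m\le\infty$, write $D_m:=u_m-u_m'$, $\kappa_m:=\log(u_m/u_m')$ and $\Psi_m:=\Psi(u_m,u_m')$. From Lemma~\ref{PSIlem},
\[
(a_m-a_m')\kappa_m=(D_m-D_{m+1})\kappa_m\ge\Psi_m-\Psi_{m+1}.
\]
Now $\Psi_1=0$ and $\sum_m(a_m-a_m')=-D_\infty$. So, summing over $m$,
\[
\textstyle\bra{a-a'}{Ba-Ba'}=\sum_m(a_m-a_m')(\kappa_m-\kappa_\infty)\ge D_\infty\kappa_\infty-\Psi_\infty.
\]
We may suppose that $u_\infty'\le u_\infty$. Since the derivative of $\log$ is at least $1$ on $(0,1]$,
\[
D_\infty\kappa_\infty-\Psi_\infty=\int_{u_\infty'}^{u_\infty}\log(r/u_\infty')\,dr\ge\int_{u_\infty'}^{u_\infty}(r-u_\infty')\,dr=\half D_\infty^2.
\]
This proves \eqref{B1}.

If $w\in(B+N_S)a$ then $w\le Ba$, so $\limsup_nw_n\le0$. Conversely, let $\limsup_nw_n\le0$. Put $u_m:=\exp(\widetilde w_m-\widetilde w_1)$ and $a_m:=u_m-u_{m+1}$. Then $a\in\ell_1^+$, $t(a)=1-\exp(-\widetilde w_1)<1$ and $Ba=\widetilde w$. From \eqref{ENV}, $w-Ba\in N_S(a)$. This proves \eqref{B2}.

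Finally, all the terms of $\sum_ma_m(B(\theta a))_m$ are nonnegative, and any term with $a_m>0$ tends to $\infty$ as $\theta\uparrow1/t(a)$. This proves \eqref{B3}.
\end{proof}

\section{On charts, and the range of $T+\lambda J$}\label{CHARTsec}
We write $|\cdot|$ for the Euclidean norm of $\RR^d$ and $h\cdot k$ for the inner product. The purpose of the next definition is to place a copy of $S$ inside $E$ in such a way that the norm does not depend on the variable in $S$.

\begin{definition}\label{CHARTdef}
A {\em $d$-chart} in $E$ consists of a closed convex cone $L\subset\RR^d$ with nonempty interior, points $p\in\RR^d$ and $x_0\in E$, bounded linear maps $V\colon\RR^d\to E$ and $\pi\colon E\to\RR^d$, and bounded sequences $(z_n)_{n\ge1}$ in $E$ and $(z_m^*)_{m\ge1}$ in $E^*$, such that
\begin{equation}\label{CH1}
\pi V=\mathrm{Id},\qquad\pi z_n=0,\qquad\bra{z_n}{z_m^*}=\begin{cases}1&(m\le n)\\0&(m>n)\end{cases}
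\end{equation}
and, with $U\colon\ell_1\to E$ defined by $Ua:=\sum_na_nz_n$,
\begin{equation}\label{CH2}
\hbox{for all }a\in S\hbox{ and }h\in L,\quad\|x_0+Ua+Vh\|=|p+h|.
\end{equation}
Replacing $z_m^*$ by $z_m^*-\pi^*V^*z_m^*$, we can and will suppose that $V^*z_m^*=0$ for all $m$.
\end{definition}

\begin{definition}\label{ADMdef}
Let $L\subset\RR^d$ be a closed convex cone. An {\em admissible pair} on $L$ consists of continuous maps $M\colon L\to\RR^d$ and $\psi\colon L\to\RR$ such that
\begin{equation}\label{ADM}
\hbox{for all }h,h'\in L,\quad\big(\psi(h)-\psi(h')\big)^2\le2(h-h')\cdot(Mh-Mh').
\end{equation}
From Lemma~\ref{MINTYlem}, $M+N_L$ is then maximally monotone on $\RR^d$. So, by Minty's theorem \cite{MINTY}, if $\lambda>0$ and $v\in\RR^d$, there is a unique $h=h_\lambda(v)\in L$ such that
\begin{equation}\label{RES}
v\in Mh+\lambda h+N_L(h),
\end{equation}
and $h_\lambda$ is Lipschitz. We put $g_\lambda:=\psi\circ h_\lambda\colon\RR^d\to\RR$.
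\end{definition}

\begin{theorem}\label{RANGEthm}
Suppose that we are given a $d$-chart in $E$ and an admissible pair on its cone $L$. Let $K:=x_0+U(S)+V(L)$. Then there is a maximally monotone $T\colon E\toto E^*$ with $D(T)=K$ such that, for all $\lambda>0$, $T+\lambda J$ is maximally monotone and
\begin{equation}\label{RANGE}
\textstyle R(T+\lambda J)=\big\{y^*\in E^*\colon\ \limsup_n\bra{z_n}{y^*}+g_\lambda(V^*y^*-\lambda p)\le0\big\}.
\end{equation}
This is a closed proper subset of $E^*$, and it is convex exactly when $g_\lambda$ is convex.
\end{theorem}
\begin{proof}
{\em Step 1: preliminaries.} If $a\in\ell_1$ and $h\in\RR^d$ then
\begin{equation}\label{COORD}
\pi(Ua+Vh)=h\quad\hbox{and}\quad\bra{Ua+Vh}{z_m^*}=s_m(a).
\end{equation}
So every $x\in K$ has a unique representation $x=x_0+Ua+Vh$, and
\begin{equation}\label{NK}
N_K(x)=\{x^*\in E^*\colon\ U^*x^*\in N_S(a),\ V^*x^*\in N_L(h)\}.
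\end{equation}

The convex cone $U(\ell_1^+)+V(L)$ is closed. To see this, let $a^k\in\ell_1^+$, $h^k\in L$ and $Ua^k+Vh^k\to x$. From \eqref{COORD}, $h^k$ converges to some $h\in L$, and $s(a^k)$ converges in $\ell_\infty$. The limit is a nonincreasing sequence tending to $0$, and so is $s(a)$ for some $a\in\ell_1^+$. Then $a^k\to a$ coordinatewise and $\|a^k\|\to\|a\|$, from which $a^k\to a$ in $\ell_1$. Thus $x=Ua+Vh$.

\smallskip\noindent
{\em Step 2: the operators.} For $\lambda\ge0$ and $x=x_0+Ua+Vh\in K$, put
\[
A_\lambda x:=\sum_{m\ge1}\big((Ba)_m-(Ba)_{m+1}\big)(z_1^*-z_{m+1}^*)-\psi(h)z_1^*+\pi^*\big(Mh+\lambda(p+h)\big).
\]
The series converges absolutely. From \eqref{CH1},
\begin{equation}\label{ACOORD}
U^*A_\lambda x=Ba-\psi(h)e^*\quad\hbox{and}\quad V^*A_\lambda x=Mh+\lambda(p+h).
\end{equation}
Let $x'=x_0+Ua'+Vh'\in K$, $\tau:=t(a)-t(a')$ and $r:=\psi(h)-\psi(h')$. From \eqref{ACOORD}, \eqref{B1} and \eqref{ADM},
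\begin{equation}\label{MONO}
\begin{split}
\bra{x-x'}{A_\lambda x-A_\lambda x'}&\ge\bra{a-a'}{Ba-Ba'}-\tau r+(h-h')\cdot(Mh-Mh')\\
&\ge\half\tau^2-\tau r+\half r^2\ge0.
\end{split}
\end{equation}
Thus $A_\lambda$ is monotone. By \eqref{ACOORD}, it also has the continuity property required in Lemma~\ref{MINTYlem}. Define $T:=A_0+N_K$. By \eqref{CH2}, Lemma~\ref{SUMlem} applies with $\varphi(x):=\half|p+\pi(x-x_0)|^2$, whose derivative at $x_0+Ua+Vh$ is $\pi^*(p+h)$. Consequently,
\begin{equation}\label{TSUM}
\hbox{for all }\lambda>0,\quad T+\lambda J=A_\lambda+N_K.
\end{equation}

\smallskip\noindent
{\em Step 3: maximality.} Let $\lambda\ge0$, and let $(x,x^*)$ be monotonically related to $A_\lambda+N_K$. From Step 1 and Lemma~\ref{MINTYlem}(a), $x=x_0+Ua+Vh$ with $a\in\ell_1^+$ and $h\in L$. Suppose that $t(a)\ge1$. If $0<\theta<1/t(a)$ then $x_\theta:=x_0+\theta Ua+Vh\in K$ and $x-x_\theta=(1-\theta)Ua$, with $1-\theta>0$. So
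\[
0\le\bra{Ua}{x^*-A_\lambda x_\theta}=\bra{Ua}{x^*}+\psi(h)t(a)-\bra{a}{B(\theta a)},
\]
which contradicts \eqref{B3}. Thus $x\in K$, and Lemma~\ref{MINTYlem}(b) shows that $A_\lambda+N_K$ is maximally monotone.

\smallskip\noindent
{\em Step 4: the range.} Let $\lambda>0$. From \eqref{NK}, \eqref{ACOORD} and \eqref{TSUM}, $y^*\in R(T+\lambda J)$ exactly when there exist $a\in S$ and $h\in L$ such that
\[
V^*y^*-\lambda p\in Mh+\lambda h+N_L(h)\quad\hbox{and}\quad U^*y^*+\psi(h)e^*\in Ba+N_S(a).
\]
The first condition says that $h=h_\lambda(V^*y^*-\lambda p)$, and now \eqref{RANGE} follows from \eqref{B2}. The map $y^*\mapsto\limsup_n\bra{z_n}{y^*}$ is continuous and convex. So the range is closed, and it is convex if $g_\lambda$ is. On the other hand, for $v\in\RR^d$ and $r\in\RR$,
\[
\pi^*(v+\lambda p)-rz_1^*\in R(T+\lambda J)\iff g_\lambda(v)\le r.
\]
Thus the epigraph of $g_\lambda$ is the inverse image of the range under an affine map. Hence the range is proper, and if it is convex then so is $g_\lambda$.
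\end{proof}

\begin{theorem}\label{ELLthm}
Let $\ell_1$ have its usual norm, and let $F\subset(0,\infty)$. There is a maximally monotone $T\colon\ell_1\toto\ell_\infty$ with $D(T)\subset\ell_1^+$ and $\Lambda(T)=F$ if, and only if, $F$ is an interval (possibly empty or a single point) that is closed in $(0,\infty)$. In particular, $F=[4,\infty)$ occurs.
\end{theorem}
\begin{proof}
``Only if'' follows from Theorem~\ref{CLOSEDthm} and Lemma~\ref{INTlem}. For the converse, take $d=1$, $L:=[0,\infty)$, $p:=1$, $x_0:=e_1$ and
\[
\textstyle Vh:=he_2,\qquad\pi x:=x_2,\qquad z_n:=e_{n+2}-e_1,\qquad\bra{x}{z_m^*}:=s_{m+2}(x).
\]
If $a\in S$ and $h\ge0$ then $x_0+Ua+Vh=(1-t(a),h,a_1,a_2,\dots)$, which lies in $\ell_1^+$ and has norm $1+h$. So we have a $1$-chart.

Write $F=\{\lambda>0\colon\alpha\le\lambda\le\beta\}$, where $\alpha\in[0,\infty)$ and $\beta\in(0,\infty]$. Let $b(r):=(1+r)/(2+r)$ and $b(\infty):=1$. Let $M$ and $\psi$ be the continuous functions that vanish at $0$ and are affine on $[0,1]$, $[1,2]$ and $[2,\infty)$, with slopes $1,2,1$ for $M$ and $b(\alpha),1,b(\beta)$ for $\psi$. Then \eqref{ADM} holds. The function $g_\lambda$ is continuous and piecewise affine, and its successive slopes are
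\[
0,\qquad\frac{b(\alpha)}{1+\lambda},\qquad\frac1{2+\lambda}=\frac{b(\lambda)}{1+\lambda},\qquad\frac{b(\beta)}{1+\lambda}.
\]
Since $b$ is positive and strictly increasing on $[0,\infty]$, $g_\lambda$ is convex exactly when $\lambda\in F$. Now apply Theorem~\ref{RANGEthm}.
\end{proof}

\section{On admissible pairs in three dimensions}\label{FINsec}
Let $\mu:=1/(1+\lambda)$. We shall arrange that a second derivative of $g_\lambda$ at each point of a short segment is a positive multiple of a quadratic polynomial in $\mu$. See eqn.~\eqref{Q}. Each of these polynomials excludes at most one open interval of values of $\mu$, and together they exclude a prescribed open set.

\begin{theorem}\label{FINthm}
Let $L\subset\RR^3$ be a closed convex cone with nonempty interior, and let $F$ be closed in $(0,\infty)$. Then there is an admissible pair on $L$ such that $g_\lambda$ is convex exactly when $\lambda\in F$.
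\end{theorem}
\begin{proof}
{\em Step 1: the construction.} After an orthogonal change of coordinates, $c:=(1,0,0)$ is an interior point of $L$. Let $W$ and $W'$ be open balls centered at $c$ with $\overline W\subset W'\subset L$. Let $\chi$ be a smooth function on $\RR^3$ with compact support in $W'$ such that $\chi=1$ on $W$. Put
\[
\psi_0(h):=\sqrt{1+|h|^2}\quad\hbox{and}\quad\sigma(h):=(1+h_1)/\sqrt2.
\]
The convex function $\psi_0-\sigma$ is nonnegative, and vanishes only at $c$. So we can choose $\delta>0$ such that $Z:=\{\psi_0-\sigma\le2\delta\}$ is a compact subset of $W$, and then $\eta>0$ such that
\begin{equation}\label{ETA}
(\psi_0-\sigma)(1,0,\xi)\le\delta/4\qquad(0\le\xi\le\eta).
\end{equation}
Let $F':=\{1/(1+\lambda)\colon\lambda\in F\}$ and, for $r\in\RR$, let $\rho(r):=\min(1,\dist(r,F'))$. (If $F=\emptyset$ then $\rho:=1$.) Since $F'$ is closed in $(0,1)$, $\rho>0$ on $(0,1)\setminus F'$. Let $k_1(\xi):=\xi^3/(3\eta)$, and let $k_0\in C^2(\RR)$ satisfy
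\[
k_0''(\xi)=(\xi/\eta)^2-\rho(\xi/\eta)^2.
\]
For $\eps>0$, $h\in\RR^3$ and $0\le\mu\le1$, define
\begin{align*}
P(h)&:=\chi(h)\big(\eps h_2+\eps^2k_1(h_3),\ \half\eps h_3^2,\ 0\big),\qquad\Theta_\mu:=\mathrm{Id}+\mu P,\\
\psi_1(h)&:=\sigma(h)+\delta+\eps^2\chi(h)k_0(h_3)/\sqrt2.
\end{align*}
We fix $\eps$ so small that the following conditions hold.
\par\smallskip\noindent(i)\enspace $P$ is $\half$-Lipschitz and $\psi_1$ is $1$-Lipschitz.
\par\noindent(ii)\enspace $\delta/2\le\psi_1-\sigma\le3\delta/2$ on $\RR^3$.
\par\noindent(iii)\enspace For all $\mu\in[0,1]$, $\psi_0\circ\Theta_\mu^{-1}$ is convex on $W'$.
\par\smallskip\noindent
Conditions (i) and (ii) hold for all small $\eps$, since $\chi$ has compact support and $|\nabla\sigma|<1$. By (i), $\Theta_\mu$ is a smooth diffeomorphism of $\RR^3$. It fixes every point outside $\supp\chi$, and so it maps $W'$ onto $W'$. As $\eps\to0$, $P$ and its first two derivatives tend uniformly to $0$. The same is therefore true of $\Theta_\mu^{-1}-\mathrm{Id}$, uniformly in $\mu\in[0,1]$. Since the Hessian of $\psi_0$ is uniformly positive definite on $W'$, (iii) also holds for all small $\eps$.

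Let $M:=\mathrm{Id}+P$ and $\psi:=\max(\psi_0,\psi_1)$. From (i), $\psi$ is $1$-Lipschitz and $(h-h')\cdot(Mh-Mh')\ge\half|h-h'|^2$. So the restrictions of $M$ and $\psi$ to $L$ form an admissible pair.

\smallskip\noindent
{\em Step 2: a formula for $g_\lambda$.} Let $\lambda>0$ and $\mu:=1/(1+\lambda)$, and let $\Pi$ be the nearest point map of $\RR^3$ onto $L$. For all $h$, we have $N_L(h)=N_L(\Theta_\mu h)$: both sides are $\{0\}$ if $h\in W'$, and otherwise $\Theta_\mu h=h$. Thus \eqref{RES} is equivalent to $\mu v\in\Theta_\mu h+N_L(\Theta_\mu h)$, that is, to $\Theta_\mu h=\Pi(\mu v)$. Consequently,
\[
g_\lambda(v)=\Phi(\mu v),\quad\hbox{where}\quad\Phi:=\psi\circ\Theta_\mu^{-1}\circ\Pi.
\]
We shall use two elementary facts: if $\Pi u\in W'$ then $\Pi u=u$, and a function on $\RR^3$ that is convex near each point is convex.

Let $\Phi_0:=\psi_0\circ\Theta_\mu^{-1}\circ\Pi$. Since $|\Pi u|=\sup\{u\cdot k\colon k\in L,\ |k|\le1\}$, the function $\psi_0\circ\Pi$ is convex. Off $\supp\chi$, we have $\Phi_0=\psi_0\circ\Pi$, while $\Phi_0$ is convex on $W'$ by (iii). Hence $\Phi_0$ is convex on $\RR^3$.

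From (ii), $\psi=\psi_0$ off $Z$. Therefore
\begin{equation}\label{COVER}
\Phi=\Phi_0\hbox{ on }\RR^3\setminus\Theta_\mu(Z),\qquad\Phi=\max\big(\Phi_0,\psi_1\circ\Theta_\mu^{-1}\big)\hbox{ on }\Theta_\mu(W).
\end{equation}
These two open sets cover $\RR^3$. If $h\in W$ and $u=\Theta_\mu h$ then
\[
h_3=u_3,\qquad h_2=u_2-\half\mu\eps u_3^2,\qquad h_1=u_1-\mu\eps u_2+\half\mu^2\eps^2u_3^2-\mu\eps^2k_1(u_3).
\]
So, for all $u\in\Theta_\mu(W)$,
\begin{equation}\label{CAP}
\sqrt2\,\psi_1(\Theta_\mu^{-1}u)=1+\sqrt2\,\delta+u_1-\mu\eps u_2+\eps^2q(u_3),
\end{equation}
where $q(\xi):=\half\mu^2\xi^2-\mu k_1(\xi)+k_0(\xi)$. By the choice of $k_0$ and $k_1$,
\begin{equation}\label{Q}
q''(\xi)=(\mu-\xi/\eta)^2-\rho(\xi/\eta)^2.
\end{equation}

\smallskip\noindent
{\em Step 3: conclusion.} If $\lambda\in F$ then $\mu\in F'$, and so $\rho(r)\le|\mu-r|$ for all $r\in\RR$. From \eqref{Q}, $q$ is convex. From \eqref{COVER} and \eqref{CAP}, $\Phi$ is convex near each point, and hence convex.

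If $\lambda\notin F$, let $h:=(1,0,\mu\eta)$. From \eqref{ETA} and (ii), $h\in Z\subset W$ and $\psi_1(h)>\psi_0(h)$. So $\Phi=\psi_1\circ\Theta_\mu^{-1}$ near $\Theta_\mu h$, a point whose third coordinate is $\mu\eta$. Since $q''(\mu\eta)=-\rho(\mu)^2<0$, \eqref{CAP} shows that $\Phi$ is not convex.
\end{proof}

\section{Arbitrary closed sets}\label{MAINsec}
It remains to find $3$-charts. The triangular sequences used in the first lemma go back to Pt\'ak \cite{PTAK} and James \cite{JAMES}. We include their short construction.

\begin{lemma}\label{RENORMlem}
Let $E$ be nonreflexive and $\eps>0$. Then there is a norm $\|\cdot\|'$ on $E$ such that $\|\cdot\|\le\|\cdot\|'\le(1+\eps)\|\cdot\|$ and $(E,\|\cdot\|')$ has a $3$-chart.
\end{lemma}
\begin{proof}
Let $\|x_0\|=1$. Choose linearly independent $y_1^*,y_2^*,y_3^*\in E^*$ with $\bra{x_0}{y_1^*}=\|y_1^*\|=1+\eps/3$ and $\|y_2^*\|,\|y_3^*\|\le\eps/3$. Let $\pi x:=(\bra{x}{y_i^*})_{i=1}^3$. Then $\pi$ is surjective and $\|\pi\|\le1+\eps$. Put
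\[
\|x\|':=\max(\|x\|,|\pi x|)\quad\hbox{and}\quad p:=\pi x_0.
\]
Let $V$ be a linear right inverse of $\pi$ with $Vp=x_0$. Since $\|Vp\|=1<|p|$, there exist $\eta>0$ and a closed ball of positive radius about $p$ on which $\|Vk\|\le(1-\eta)|k|$ and $k\cdot p>0$. Let $L$ be the closed convex cone generated by this ball. If $h\in L$ then $p+h\in L$ and $|p+h|\ge|p|>1$.

The space $X:=\ker\pi$ is nonreflexive, so there is $x^{**}\in X^{**}$ with $\dist(x^{**},X)>1$. We choose $z_n^*\in X^*$ and $z_n\in X$ inductively. The norm of the restriction of $x^{**}$ to the annihilator of $\{z_k\colon k<n\}$ is the distance from $x^{**}$ to the span of this set, which exceeds $1$. So there is $z_n^*$ in this annihilator with $\|z_n^*\|\le1$ and $\bra{z_n^*}{x^{**}}=1$. By Helly's lemma, there is $z_n\in X$ with $\|z_n\|\le\|x^{**}\|+1$ and $\bra{z_n}{z_m^*}=1$ for all $m\le n$. We multiply the two sequences by reciprocal constants so that $\|z_n\|\le\eta$, and extend the $z_m^*$ to $E$ without increasing their norms. Then \eqref{CH1} holds.

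If $a\in S$, $h\in L$ and $x:=x_0+Ua+Vh=V(p+h)+Ua$ then
\[
\|x\|\le(1-\eta)|p+h|+\eta\le|p+h|=|\pi x|.
\]
Thus $\|x\|'=|p+h|$, which is \eqref{CH2} for the new norm.
\end{proof}

\begin{lemma}\label{L1lem}
Every Banach space that contains a linearly isometric copy of $L_1[0,1]$ has a $3$-chart.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, a chart in a closed subspace gives a chart in the whole space. Let $\Omega$ be the unit sphere of $\RR^3$, and let $\nu$ be surface measure, normalized so that $\int_\Omega|k\cdot\omega|\,d\nu(\omega)=|k|$ for all $k\in\RR^3$. Since $L_1(\nu)$ is linearly isometric to $L_1[0,1]$, it suffices to work in $L_1(\nu)$.

Put $(Vk)(\omega):=k\cdot\omega$, $p:=(1,0,0)$, $x_0:=Vp$ and
\[
L:=\big\{h\in\RR^3\colon\ h_1\ge(h_2^2+h_3^2)^{1/2}\big\}.
\]
Let $\Omega_0,\Omega_1,\dots$ be disjoint subsets of $\Omega\cap L$ of positive measure, let $\kappa:=\half\nu(\Omega_0)$, and put
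\[
z_n:=\frac\kappa{\nu(\Omega_n)}1_{\Omega_n}-\half1_{\Omega_0}\quad\hbox{and}\quad z_m^*:=\frac1\kappa1_{\bigcup_{n\ge m}\Omega_n}\in L_\infty(\nu).
\]
Let $\pi_0x:=\int_{\Omega\setminus L}x(\omega)\,\omega\,d\nu(\omega)$. The map $\pi_0V$ is positive definite, so we can define $\pi:=(\pi_0V)^{-1}\pi_0$. Then \eqref{CH1} holds.

Let $a\in S$ and $h\in L$. On $\Omega\cap L$, we have $h\cdot\omega\ge0$ and $\omega_1\ge1/\sqrt2$, so $V(p+h)\ge1/\sqrt2$ there. The function $Ua$ vanishes off $\Omega\cap L$, is bounded below by $-\half$, and has integral $0$. Therefore
\[
\textstyle\|V(p+h)+Ua\|=\|V(p+h)\|+\int_\Omega Ua\,d\nu=|p+h|,
\]
which is \eqref{CH2}.
\end{proof}

\begin{theorem}\label{MAINthm}
Suppose that either
\par\noindent{\rm(a)}\enspace $E$ contains a linearly isometric copy of $L_1[0,1]$ (for instance, $E$ is $L_1[0,1]$, $C[0,1]$ or $\ell_\infty$, with its usual norm), or
\par\noindent{\rm(b)}\enspace $E$ is any nonreflexive Banach space, equipped with the norm $\|\cdot\|'$ of Lemma~\ref{RENORMlem} for some $\eps>0$.
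\par\noindent Let $F\subset(0,\infty)$. Then there is a maximally monotone $T\colon E\toto E^*$ such that
\[
\overline{R(T+\lambda J)}\hbox{ is convex}\iff\lambda\in F
\]
if, and only if, $F$ is closed in $(0,\infty)$. In this case, $T$ can be chosen so that $D(T)$ is convex and, for all $\lambda>0$, $T+\lambda J$ is maximally monotone and $R(T+\lambda J)$ is a closed proper subset of $E^*$.
\end{theorem}
\begin{proof}
``Only if'' is Theorem~\ref{CLOSEDthm}. For the converse, take the $3$-chart given by Lemma~\ref{L1lem} or Lemma~\ref{RENORMlem} and the admissible pair given by Theorem~\ref{FINthm}, and apply Theorem~\ref{RANGEthm}.
\end{proof}

\begin{remark}
The norm in Theorem~\ref{MAINthm}(b) does not depend on $F$. Nonreflexivity cannot be dropped, since $\Lambda(T)=(0,\infty)$ for every maximally monotone $T$ on a reflexive space, whatever the norm. Theorems~\ref{RANGEthm} and~\ref{FINthm} also show that convexity can return after it has been lost: we may take $F=(0,1]\cup[2,\infty)$. By Lemma~\ref{INTlem}, this cannot happen on the positive cone of $\ell_1$.
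\end{remark}

\begin{problem}\label{ELLprob}
Let $\ell_1$ have its usual norm. If no condition is imposed on $D(T)$, does every closed subset of $(0,\infty)$ occur as $\Lambda(T)$ for some maximally monotone $T\colon\ell_1\toto\ell_\infty$?
\end{problem}

\end{document}
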